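# A Short Proof of the Convergence Rates for Smoothing Spline Density Estimation Under Biased Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu (1992) obtained the rate $O_p(n^{-1}\lambda^{-1/r}+\lambda)$, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, for a penalized likelihood density estimator in selection bias models and for its finite dimensional version. This note gives a shorter, self-contained proof of both theorems under his assumptions. These are that the true log density lies in a Hilbert space with a bounded reproducing kernel, that the eigenvalues of the penalty grow like $\nu^r$ with $r>1$, that variances are comparable over a convex set containing the truth and the estimator, and that the eigenfunctions obey moment bounds. Each estimator is compared with the truth by one use of its own estimating equation, without an intermediate estimator. In the finite dimensional case, a telescoping sum replaces the analysis of the orthogonal complement. It also shows that one of the two moment bounds is unnecessary for the rate of that estimator.

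*AMS subject classifications.* Primary 62G07; secondary 62G20, 41A25.

*Key words and phrases.* Biased sampling, estimating equation, Kaczmarz iteration, penalized likelihood, rate of convergence.

## 1 Introduction

Let $(t_i,X_i)$, $i=1,\dots,n$, be independent pairs. The label $t_i$ has density $m$ on a set $\mathcal T$. Given $t_i$, the point $X_i\in\mathcal X$ has density proportional to $w(t_i,x)e^{g_0(x)}$, where $w\ge0$ is known and $0<\int_{\mathcal X}w(t,x)e^{g_0(x)}dx<\infty$ for every $t$. The problem is to estimate $g_0$.

**Example 1.1** *Finitely many biasing functions.* A finite $\mathcal T$ gives the model of Vardi (1985). With a single label, $w=1$ is ordinary sampling and $w=x$ on $[0,1]$ is length-biased sampling. □

Gu (1992) studied the minimizer $\hat g$ of a penalized likelihood over a Hilbert space $\mathcal H$, and the minimizer $\hat g_n$ over a finite dimensional subspace $\mathcal H_n$ built from the data. His Theorems 3.2 and 4.2 give their convergence rates. The proof follows Gu and Qiu (1993) and belongs to the linearization tradition of Silverman (1982) and Cox and O'Sullivan (1990). The same plan is kept in Gu (2013, Chapter 9), and it has five steps.

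1. Find the rate of the minimizer $g_1$ of a quadratic surrogate.
2. Compare $\hat g$ with $g_1$ by subtracting their estimating equations and bounding the cross terms.
3. Show, under a fourth moment condition A.5, that every function orthogonal to $\mathcal H_n$ has small variance relative to its roughness.
4. Compare $\hat g$ with its projection $g_n$ on $\mathcal H_n$.
5. Compare $\hat g_n$ with $g_n$ through two further estimating equations.

The rates of $\hat g$ and $\hat g_n$ can be reached without this chain. The estimating equation can be written exactly as a linear equation in the error, with a bilinear form that is bounded above and below. Testing it against the error gives the rate of $\hat g$ in one line. For $\hat g_n$, the same equation shows that it suffices to find a single member of $\mathcal H_n$ near the fixed function $g_0$. One pass of a Kaczmarz iteration through the sample supplies such a member, and A.5 is not needed for this.

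The tools are old. Testing an optimality condition against the error is a form of the basic inequality of M-estimation (van de Geer, 2000), and its version for subspaces is the lemma of Céa (1964). The moment calculation in Lemma 3.1 is that of Gu and Qiu (1993) and Gu (1992), and it is reproduced in full. The telescoping bound in Lemma 4.1 is the noise-free Widrow–Hoff bound (Cesa-Bianchi, Long, and Warmuth, 1993), combined with the usual passage from online loss to risk (Cesa-Bianchi, Conconi, and Gentile, 2004). Such iterations are studied in kernel spaces by Griebel and Oswald (2017) and Berthier, Bach, and Gaillard (2020). The contribution here is to use these tools to remove the intermediate estimators and A.5 from the proof of the rates. I have not found that done elsewhere.

Related rates have been proved under other hypotheses. Huang and Su (2021) use convexity and supremum norm conditions on nonrandom spline spaces. Marteau-Ferey et al. (2019) use self-concordance and operator concentration. Della Vecchia et al. (2020), who treat random subspaces, and Kalogridis (2026) use empirical process theory. The argument below needs only the Cauchy–Schwarz and Markov inequalities.

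Section 2 fixes the setting. Section 3 proves Gu's Theorem 3.2 and Section 4 proves his Theorem 4.2. In both cases his auxiliary assertions about $g_1$ and $g_n$ are recovered afterwards from the rates.

## 2 Penalized Likelihood Estimation

The setting is that of Gu (1992). The space $\mathcal H$ is a Hilbert space of functions on $\mathcal X$ with a bounded reproducing kernel. It contains $g_0$ and no nonzero constant. The penalty $J$ is a square seminorm with a finite dimensional null space $J_\perp$. One has $\mathcal H=J_\perp\oplus\mathcal H_J$, where $\mathcal H_J$ has square norm $J$ and reproducing kernel $R_J$. Fix $\kappa>0$ with $R_J(x,x)\le\kappa^2$ for all $x$. For any bilinear form $B$, write $B(h)=B(h,h)$.

The estimator $\hat g$ minimizes over $\mathcal H$ the functional

$$
P_\lambda(g)=-\frac1n\sum_{i=1}^n g(X_i)+\frac1n\sum_{i=1}^n\log\int_{\mathcal X}w(t_i,x)e^{g(x)}dx+\frac\lambda2J(g).
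$$

Let $\mu_g(h|t)$ and $v_g(h,k|t)$ denote mean and covariance under the density proportional to $w(t,\cdot)e^g$. Members of $\mathcal H$ are bounded, so one may differentiate under the integral sign. The derivative of $\mu_{g+\alpha h}(k|t)$ in $\alpha$ is $v_{g+\alpha h}(h,k|t)$, and therefore

$$
\mu_g(k|t)-\mu_{g_0}(k|t)=\int_0^1v_{g_0+\alpha(g-g_0)}(g-g_0,k|t)\,d\alpha .\tag{2.1}
$$

Errors are measured by a weighted mean square and by a symmetrized Kullback–Leibler distance, defined through

$$
V(h,k)=\int_{\mathcal T}m(t)\,v_{g_0}(h,k|t),\qquad
\mathrm{SKL}(g,g_0)=\int_{\mathcal T}m(t)\{\mu_g(g-g_0|t)-\mu_{g_0}(g-g_0|t)\}.
$$

Write $\mu_{g_0}(h)=\int_{\mathcal T}m(t)\mu_{g_0}(h|t)$ for the mean of $h(X_1)$, and note that $V(h)\le\mu_{g_0}(h^2)$.

As in Gu (1992), $V$ is taken to be positive definite on $\mathcal H$. Then $V+J$ is equivalent to the square norm of $\mathcal H$. Indeed, $V$ is continuous and is a square norm on the finite dimensional space $J_\perp$, and the component $h_0$ of $h$ in $J_\perp$ satisfies $V(h_0)\le2V(h)+2\kappa^2J(h)$.

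**Assumption A.1.** The form $V$ is completely continuous (compact) relative to $V+J$.

By the spectral theorem for compact operators, $\mathcal H$ then has a basis $\phi_\nu$ with $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$ and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$, where $0\le\rho_\nu\uparrow\infty$. Expansions $h=\sum_\nu h_\nu\phi_\nu$ converge in $\mathcal H$, and hence uniformly.

**Assumption A.2.** For some $r>1$ and $\beta_1>0$, $\rho_\nu\ge\beta_1\nu^r$ for all large $\nu$.

Gu also assumes a matching upper bound, which will not be used. Throughout, put

$$
\|h\|^2=V(h)+\lambda J(h),\qquad \epsilon^2=n^{-1}\lambda^{-1/r}+\lambda .
$$

## 3 Asymptotic Convergence

**Assumption A.3.** There are a convex set $B_0\subset\mathcal H$ containing $g_0$ and constants $0<c_1\le1\le c_2<\infty$ such that
$$c_1v_{g_0}(h|t)\le v_g(h|t)\le c_2v_{g_0}(h|t)\qquad\text{for all } g\in B_0,\ h\in\mathcal H,\ t\in\mathcal T.$$

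Gu's A.3 also places the estimators, along with $g_1$ and $g_n$, in $B_0$. That hypothesis is kept here for the estimators only. The phrase "with $\hat g\in B_0$" will mean that, with probability tending to one, $\hat g$ exists and lies in $B_0$, and likewise for $\hat g_n$. By (2.1) and A.3,

$$
\mathrm{SKL}(g,g_0)\le c_2V(g-g_0),\qquad g\in B_0.\tag{3.1}
$$

**Assumption A.4.** For some $c_3<\infty$ and all $\nu$, $\int_{\mathcal T}m(t)\,v_{g_0}(\phi_\nu|t)^2\le c_3$.

Define

$$
S(h)=\frac1n\sum_{i=1}^n\{h(X_i)-\mu_{g_0}(h|t_i)\},\qquad
L(h)=S(h)-\lambda J(g_0,h),\qquad
V_n(h,k)=\frac1n\sum_{i=1}^nv_{g_0}(h,k|t_i).
$$

The sample affects the bound for $\hat g$ only through the two numbers

$$
\sigma=\sup_{\|h\|\le1}|L(h)|,\qquad \delta=\sup_{\|h\|\le1}|V_n(h)-V(h)|.
$$

**Lemma 3.1** *Under A.1, A.2 and A.4, as $\lambda\to0$, $\sigma=O_p(\epsilon)$ and $\delta=O_p(n^{-1/2}\lambda^{-1/r})$.*

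*Proof:* Put $a_\nu=(1+\lambda\rho_\nu)^{-1}$. By A.2,
$$N=\sum_\nu a_\nu\le O(1)+\int_0^\infty\frac{dx}{1+\lambda\beta_1x^r}=O(\lambda^{-1/r}).$$
Let $D=V_n-V$. Since $\|h\|^2=\sum_\nu h_\nu^2/a_\nu$, the Cauchy–Schwarz inequality gives

$$
\sup_{\|h\|\le1}S(h)^2\le\sum_\nu a_\nu S(\phi_\nu)^2,\qquad
\sup_{\|h\|\le1}D(h)^2\le\sum_{\nu,\mu}a_\nu a_\mu D(\phi_\nu,\phi_\mu)^2.\tag{3.2}
$$

Each $S(\phi_\nu)$ and each $D(\phi_\nu,\phi_\mu)$ is an average of $n$ independent centered terms. For $S(\phi_\nu)$, each term has variance $V(\phi_\nu)=1$. For $D(\phi_\nu,\phi_\mu)$, each term has variance at most $E\{v_{g_0}(\phi_\nu|t_1)v_{g_0}(\phi_\mu|t_1)\}\le c_3$. The two sums in (3.2) thus have expectations at most $N/n$ and $c_3N^2/n$. Finally, $|\lambda J(g_0,h)|\le\{\lambda J(g_0)\}^{1/2}\|h\|$. Markov's inequality completes the proof. □

Now freeze $g\in\mathcal H$ and define the symmetric bilinear form

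$$
A_g(h,k)=\frac1n\sum_{i=1}^n\int_0^1v_{g_0+\alpha(g-g_0)}(h,k|t_i)\,d\alpha+\lambda J(h,k).
$$

The derivative of $P_\lambda$ at $g$ in the direction $k$ is
$$-\frac1n\sum_{i=1}^nk(X_i)+\frac1n\sum_{i=1}^n\mu_g(k|t_i)+\lambda J(g,k).$$
By (2.1), this equals $A_g(g-g_0,k)-L(k)$. So if $g$ minimizes $P_\lambda$ over a linear subspace $\mathcal G$, random or not, then

$$
A_g(g-g_0,k)=L(k),\qquad k\in\mathcal G.\tag{3.3}
$$

If $g\in B_0$, then A.3 places $A_g(k)$ between $c_1$ and $c_2$ times $(V_n+\lambda J)(k)$. Hence, when $g\in B_0$ and $\delta\le1/2$,

$$
\tfrac12c_1\|k\|^2\le A_g(k)\le2c_2\|k\|^2,\qquad k\in\mathcal H.\tag{3.4}
$$

The next theorem is Theorem 3.2 of Gu (1992). Its last clause concerns his surrogate $g_1$, the minimizer over $\mathcal H$ of $-S(g)+\frac12V(g-g_0)+\frac\lambda2J(g)$.

**Theorem 3.1** *Under A.1–A.4 with $\hat g\in B_0$, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, each of $V(\hat g-g_0)$, $\lambda J(\hat g-g_0)$ and $\mathrm{SKL}(\hat g,g_0)$ is $O_p(n^{-1}\lambda^{-1/r}+\lambda)$. So are $V(\hat g-g_1)$ and $\lambda J(\hat g-g_1)$.*

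*Proof:* By Lemma 3.1, with probability tending to one, $\delta\le1/2$ and $\hat g\in B_0$. On this event, (3.4) and (3.3) with $k=\hat g-g_0$ give

$$
\tfrac12c_1\|k\|^2\le A_{\hat g}(k)=L(k)\le\sigma\|k\|.
$$

Thus $\|\hat g-g_0\|\le2\sigma/c_1=O_p(\epsilon)$, and (3.1) gives the rate of the SKL.

The functional defining $g_1$ equals $\frac12\|g-g_0\|^2-L(g-g_0)$ up to a constant. So $g_1-g_0$ is the Riesz representer of $L$ and has norm $\sigma$. The last clause follows by the triangle inequality. □

The condition $n\lambda^{2/r}\to\infty$ served only to make $\delta$ small. In Example 1.1, let $\hat m(t)$ be the sample proportion of the label $t$. Then $\delta\le\max_{t:m(t)>0}|\hat m(t)/m(t)-1|$, which tends to zero by the law of large numbers. For finite $\mathcal T$, that condition may therefore be replaced by $n\to\infty$, both in Theorem 3.1 and in Theorem 4.1 below.

## 4 Semiparametric Adaptive Estimator

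Let $\xi_i=R_J(X_i,\cdot)$ and $\mathcal H_n=J_\perp\oplus\mathrm{span}\{\xi_1,\dots,\xi_n\}$, and let $\hat g_n$ minimize $P_\lambda$ over $\mathcal H_n$. Equation (3.3) applies to $\hat g_n$ as it stands. The only obstacle is that $g_0$ need not lie in $\mathcal H_n$. The following lemma provides a substitute, using none of A.1–A.4.

**Lemma 4.1** *There is a random $g_*\in\mathcal H_n$ with $E\|g_*-g_0\|^2\le(\kappa^2/n+\lambda)J(g_0)$.*

*Proof:* Let $u_0$ be the component of $g_0$ in $\mathcal H_J$, and set
$$u_i=u_{i-1}-\kappa^{-2}u_{i-1}(X_i)\,\xi_i,\qquad i=1,\dots,n.$$
Every $g_0-u_i$ lies in $\mathcal H_n$. Since $J(u_{i-1},\xi_i)=u_{i-1}(X_i)$ and $J(\xi_i)\le\kappa^2$,

$$
J(u_i)\le J(u_{i-1})-\kappa^{-2}u_{i-1}(X_i)^2 .
$$

Hence $J(u_i)\le J(g_0)$ for all $i$, and $\sum_{i=1}^nu_{i-1}(X_i)^2\le\kappa^2J(g_0)$. Because $u_{i-1}$ is independent of $X_i$,
$$EV(u_{i-1})\le E\mu_{g_0}(u_{i-1}^2)=E\,u_{i-1}(X_i)^2.$$
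So some nonrandom index $j<n$ has $EV(u_j)\le\kappa^2J(g_0)/n$. Take $g_*=g_0-u_j$. □

Since $n^{-1}\le\epsilon^2$ for $\lambda\le1$, the lemma gives $\|g_*-g_0\|=O_p(\epsilon)$.

**Theorem 4.1** *Under A.1–A.4 with $\hat g_n\in B_0$, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, each of $V(\hat g_n-g_0)$, $\lambda J(\hat g_n-g_0)$ and $\mathrm{SKL}(\hat g_n,g_0)$ is $O_p(n^{-1}\lambda^{-1/r}+\lambda)$.*

*Proof:* With probability tending to one, $\delta\le1/2$ and $\hat g_n\in B_0$. On this event, take $k=\hat g_n-g_*\in\mathcal H_n$. By (3.3), (3.4) and the Cauchy–Schwarz inequality for $A_{\hat g_n}$,

$$
\tfrac12c_1\|k\|^2\le A_{\hat g_n}(k)=L(k)+A_{\hat g_n}(g_0-g_*,k)\le\big(\sigma+2c_2\|g_*-g_0\|\big)\|k\|.
$$

Lemmas 3.1 and 4.1 give $\|k\|=O_p(\epsilon)$, so $\|\hat g_n-g_0\|=O_p(\epsilon)$. The rate of the SKL follows from (3.1). □

Theorem 4.2 of Gu (1992) has one more clause, about the orthogonal projection $g_n$ of $\hat g$ on $\mathcal H_n$. That function has played no part above. The clause is included for completeness, and it is the only place where his last assumption is used. By the decomposition of total variance, the assumption reads as follows.

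**Assumption A.5.** For some $c_4<\infty$ and all $\nu,\mu$, $\mathrm{Var}\{\phi_\nu(X_1)\phi_\mu(X_1)\}\le c_4$.

**Corollary 4.1** *Under A.1–A.5 with $\hat g,\hat g_n\in B_0$, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, both $V(\hat g_n-g_n)$ and $\lambda J(\hat g_n-g_n)$ are $O_p(n^{-1}\lambda^{-1/r}+\lambda)$.*

*Proof:* The function $u=\hat g-g_n$ lies in $\mathcal H_J$ and is $J$-orthogonal to $\mathcal H_n$. Therefore $u(X_i)=J(u,\xi_i)=0$ for all $i$, and by Theorems 3.1 and 4.1,
$$\lambda J(u)\le\lambda J(\hat g-\hat g_n)=O_p(\epsilon^2).$$
Apply the second inequality of (3.2) to the form $D(h,k)=\mu_{g_0}(hk)-n^{-1}\sum_ih(X_i)k(X_i)$. By A.5, its right side has expectation at most $c_4N^2/n\to0$. Hence

$$
V(u)\le\mu_{g_0}(u^2)=D(u)\le o_p(1)\{V(u)+\lambda J(u)\}.
$$

It follows that $\|u\|=O_p(\epsilon)$, and so $\|\hat g_n-g_n\|\le\|\hat g_n-\hat g\|+\|u\|=O_p(\epsilon)$. □

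Theorem 4.1 and Corollary 4.1 together contain every assertion of Theorem 4.2 of Gu (1992).
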